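\documentclass[11pt,onecolumn,twoside]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\def\Rreuse{R_{\mathrm{reuse}}}
\def\Robsolete{R_{\mathrm{obsolete}}}
\def\Rupdate{R_{\mathrm{update}}}
\def\Rold{R_{\mathrm{old}}}
\def\Rnew{R_{\mathrm{new}}}
\def\bX{\mathbf{X}}\def\bY{\mathbf{Y}}\def\bU{\mathbf{U}}
\def\bZ{\mathbf{Z}}\def\bS{\mathbf{S}}
\def\bx{\mathbf{x}}\def\by{\mathbf{y}}\def\bu{\mathbf{u}}
\def\bz{\mathbf{z}}\def\bs{\mathbf{s}}
\def\E{\mathbb{E}}

\title{A Counting Proof for Malleable Coding with Fixed Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When compressed data is updated, one may wish to keep a prefix of the old
codeword and rewrite only the rest. For memoryless sources on finite alphabets,
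Varshney, Kusuma, and Goyal expressed the least rewriting rate as a
single-letter optimization, assuming that the prefix encodes a
letter-by-letter function of the old data at its entropy. We prove their
theorem, under the same assumption, from counting and Chebyshev's inequality
alone. The code consists of three lists, and the converse is a count of decoder
outputs. An example shows that the formula is false without the assumption.
The same lists also give the rate region for unrestricted codes, which has the
familiar form from source coding with a helper.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

\IEEEPARstart{A}{lossless} source code can be as plain as a list: write down
the likely sequences, and store the position of the one that occurs. If the
stored data is later edited, however, the old position is of little help in
writing the new one. A code that is to survive an update needs a part that
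serves both versions.

Varshney, Kusuma, and Goyal \cite{VarshneyKG2008} formalized this requirement
as \emph{malleable coding with fixed reuse}. A memoryless sequence $X_1^n$ is
compressed and then replaced by a correlated sequence $Y_1^n$, and the two
codewords must begin with the same prefix. They require that the prefix
losslessly represent $f(X_1),\ldots,f(X_n)$ for some function $f$, at rate
$H(f(X))$. We call such schemes \emph{letterwise}. Their main theorem states
that, with the old version stored at its entropy, the least rate of the new
suffix is the minimum of $H(Y|f(X))$ over the functions $f$ that fit the
prefix rate.

Our main result is a short, self-contained proof of this theorem. It rests on
two observations. First, each of the three pieces of the code can be a position
in a list of likely sequences, and all three lists can be analyzed on the
original source. Second, the new codeword reveals the values of $f$ as well as
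$Y_1^n$, so the converse needs no conditional coding theorem.

The theorem in \cite{VarshneyKG2008} is worded as a statement about a rate
region whose definition does not mention $f$; the requirement on the prefix is
imposed just before the theorem. Read as a claim of optimality among
\emph{all} codes, the formula is false, as we show by example. To cover that
reading as well, we prove two statements that do hold for all codes. In one,
$f$ acts on blocks. In the other, $f$ is replaced by a channel.

Section~\ref{sec:background} recalls what the existing proof requires, and
Section~\ref{sec:problemstatement} fixes the model.
Section~\ref{sec:main} contains the theorem and its entire proof.
Section~\ref{sec:further}, on which that proof does not depend, treats
unrestricted codes. Section~\ref{sec:connections} identifies the sources of
the ideas used, and Section~\ref{sec:final} concludes.

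\section{Technical Motivations}
\label{sec:background}

The proof in \cite{VarshneyKG2008} draws the prefix codebook at random and
obtains both suffix codes, with their converses, from a theorem of K\"orner on
conditional entropy \cite{Korner1971}. The second encoder sees only an estimate
of the sequence that the prefix represents. The proof therefore argues that
this estimate is memoryless, builds the second code for it, and returns to the
true sequence through a lemma on the continuity of entropy. The analysis of the
random codebook also needs repair: the chance that a sequence is missing is
bounded there by an expression of the form $1-(1-a)^M$, which is the chance of
at least one match in $M$ trials.

One could instead assemble a proof from standard theorems, using the source
coding theorem for the prefix, Slepian--Wolf coding \cite{SlepianW1973} for the
suffixes, and Fano's inequality for the converse. This is brief to state, but
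it leaves the work inside the results cited. The proof below uses none of these
results, and it has no random codebook, binning, or continuity argument.

The problem was also treated in a later journal article \cite{VarshneyKG2016},
whose full text we have not examined. All comparisons here are with
\cite{VarshneyKG2008}.

\section{Problem Statement}
\label{sec:problemstatement}

The pairs $(X_i,Y_i)$, $i \ge 1$, are independent copies of a pair $(X,Y)$
whose components lie in a finite set $\mathcal{W}$. Codewords are written in an
alphabet $\mathcal{V}$ of size $q \ge 2$, and logarithms have base $q$.
Boldface denotes a sequence of length $n$, as in $\bX = X_1^n$. We condition
only on values of positive probability.

A code of blocklength $n$ produces a prefix and two suffixes,
\[
C = f_E^{(U)}(\bX), \qquad
A' = f_E^{\prime(X)}(\bX), \qquad
B' = f_E^{\prime(Y)}(C,\bY),
\]
which are words over $\mathcal{V}$ of fixed lengths $n\Rreuse$, $n\Robsolete$,
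and $n\Rupdate$. The old codeword is $[C,A']$ and the new one is $[C,B']$, so
their rates are
\[
\Rold = \Rreuse + \Robsolete
\quad\mbox{and}\quad
\Rnew = \Rreuse + \Rupdate .
\]
The decoder estimates $\bX$ from $[C,A']$ and $\bY$ from
$[C,B']$.\footnote{It knows which version it holds. One padding symbol suffices
to make the two codeword lengths differ.} The larger of the two block error
probabilities is denoted $\Delta$.

\begin{defn}
\label{def:scheme}
A \emph{scheme} is a sequence of codes, with blocklengths tending to infinity,
along which $\Delta \to 0$ and the rates converge. The limits are the rates of
the scheme and are denoted by the same symbols. The rate region $\mathcal{M}$
is the closure of the set of triples that are coordinatewise at least
$(\Rold,\Rnew,\Rupdate)$ for some scheme.
\end{defn}

In \cite{VarshneyKG2008} a code is required at every large blocklength. The
constructions for Theorems~\ref{thm:main} and~\ref{thm:general} provide one, so
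the difference is immaterial.

\begin{defn}
\label{def:letterwise}
Let $f$ be a function on $\mathcal{W}$, and put $U = f(X)$ and $U_i = f(X_i)$.
A scheme is \emph{letterwise} for $f$ if $\bU$ can be decoded from $C$ with
error probability tending to zero, and $\Rreuse = H(U)$.
\end{defn}

These are the conditions of \cite{VarshneyKG2008}. Decodability of $\bU$ is
stipulated in Section~III there, and the conditions $U = f(X)$ and
$H(U) = \Rreuse$ in Section~V. We do not require $C$ to be a function of $\bU$.

\section{Main Results}
\label{sec:main}

The optimization problem of \cite{VarshneyKG2008} is
\begin{equation}
\label{eqn:opt}
\Rupdate^*(\Rreuse) = \min_{U:\, U = f(X),\ H(U) = \Rreuse} H(Y|U).
\end{equation}
It is posed at the finitely many values of $\Rreuse$ for which some $f$ is
feasible. At other values there is no letterwise scheme.

\begin{thm}[Varshney, Kusuma, and Goyal]
\label{thm:main}
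Let $U = f(X)$. There is a letterwise scheme for $f$ with $\Rold = H(X)$ and
$\Rupdate = H(Y|U)$, and every letterwise scheme for $f$ has $\Rold \ge H(X)$
and $\Rupdate \ge H(Y|U)$. Hence, among letterwise schemes with $\Rold = H(X)$
and a given $\Rreuse$, the least $\Rupdate$ is \eqref{eqn:opt} and the least
$\Rnew$ is $\Rreuse + \Rupdate^*(\Rreuse)$.
\end{thm}

We first describe the lists that serve as codebooks. Let $(S_i,Z_i)$ be
independent copies of a finite-valued pair $(S,Z)$, and put $\gamma = n^{2/3}$.
The quantity $-\log p(\bZ|\bS)$ is a sum of $n$ independent, identically
distributed, bounded terms of mean $H(Z|S)$. Chebyshev's inequality gives
\begin{equation}
\label{eqn:lln}
\Pr\bigl[\, |{-\log p(\bZ|\bS)} - nH(Z|S)| > \gamma \,\bigr]
= O(n/\gamma^2) \to 0 .
\end{equation}
With $\ell = \lceil nH(Z|S) + \gamma \rceil$, write out in any order the list
\begin{equation}
\label{eqn:list}
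L_Z(\bs) = \{ \bz : p(\bz|\bs) \ge q^{-\ell} \} .
\end{equation}
Probabilities sum to one, so the list has at most $q^{\ell}$ entries, and a
position in it can be written with $\ell$ symbols. By \eqref{eqn:lln},
$\Pr[\bZ \in L_Z(\bS)] \to 1$. When $S$ is constant we write $L_Z$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]

\paragraph{Encoding and decoding}
Let
\begin{align*}
C  &= \mbox{the position of $\bU$ in $L_U$,} \\
A' &= \mbox{the position of $\bX$ in $L_X(\bU)$,} \\
B' &= \mbox{the position of $\bY$ in $L_Y(\hat{\bU})$,}
\end{align*}
where $\hat{\bU}$ is the entry of $L_U$ at position $C$. The decoder finds
$\hat{\bU}$ from $C$ and then reads the suffix as a position in
$L_X(\hat{\bU})$ or $L_Y(\hat{\bU})$. Any lookup that fails returns a fixed
default. The three rates tend to $H(U)$, $H(X|U)$, and $H(Y|U)$. Since $U$ is a
function of $X$, we get $\Rold = H(U) + H(X|U) = H(X)$.

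\paragraph{Error analysis}
Each of the events $\bU \in L_U$, $\bX \in L_X(\bU)$, and $\bY \in L_Y(\bU)$
has probability tending to one. When all three occur, $\hat{\bU} = \bU$ and
both versions are decoded correctly.

\paragraph{Converse}
Suppose that a memoryless sequence $\bZ$ is estimated from a word of $m$
symbols. The estimate has at most $q^m$ possible values. Separating those of
probability greater than $q^{-nH(Z)+\gamma}$ from the others gives
\begin{equation}
\label{eqn:count}
\Pr[\mbox{the estimate is correct}]
\le \Pr\bigl[ p(\bZ) > q^{-nH(Z)+\gamma} \bigr] + q^{m - nH(Z) + \gamma} .
\end{equation}
The first term vanishes by \eqref{eqn:lln}, so reliable decoding forces
$\lim m/n \ge H(Z)$. Taking $Z = X$ gives $\Rold \ge H(X)$. In a letterwise
scheme, the new codeword $[C,B']$ reliably yields both $\bU$ and $\bY$. Taking
$Z = (U,Y)$ gives $\Rnew \ge H(U,Y)$, and so
\[
\Rupdate = \Rnew - \Rreuse \ge H(U,Y) - H(U) = H(Y|U).
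\]
Minimizing over the finitely many partitions of $\mathcal{W}$ with
$H(U) = \Rreuse$ gives \eqref{eqn:opt}.
\end{IEEEproof}

The bound \eqref{eqn:count} also covers the other converse statements in
\cite{VarshneyKG2008}. With $Z = U$ it shows that no prefix of rate below
$H(U)$ can represent $\bU$, and $\Rold \ge H(X)$ is the same as
$\Robsolete \ge H(X|U)$. Since it looks only at the decoder, it applies to
randomized encoders too. It even gives a strong converse: if the prefix is as
in Definition~\ref{def:letterwise} and $\Rupdate < H(Y|U)$, the error
probability for $\bY$ tends to one.

\section{Further Characterizations}
\label{sec:further}

We now allow schemes that are not letterwise. In the examples $q = 2$, and $h$
is the binary entropy function.

\subsection{Necessity of the Letterwise Assumption}

\begin{exmp}
\label{ex:and}
Let $X$ be uniform on $\{0,1,2,3\}$, and let $Y$ be the indicator of $X = 3$.
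A function has $H(f(X)) = 1$ only if it splits the alphabet into two pairs, and
then $H(Y|f(X)) = 1/2$. Thus \eqref{eqn:opt} equals $1/2$ at $\Rreuse = 1$.
On the other hand, Theorem~\ref{thm:main} with $U = Y$ gives a scheme with
$\Rreuse = h(1/4) < 1$, $\Rold = 2$, and $\Rupdate = 0$. Declare the first
$\lfloor n(1-h(1/4)) \rfloor$ symbols of its old suffix to be part of the
prefix, and ignore them when handling the new version. The result has
$\Rreuse = 1$, $\Rold = H(X)$, and $\Rupdate = 0$.
\end{exmp}

So \eqref{eqn:opt} is not in general the least update rate over all schemes.

\subsection{Functions of Blocks}

The formula becomes exact for all schemes when $f$ may act on blocks. Say that
a set of triples \emph{generates} $\mathcal{M}$ if $\mathcal{M}$ is the closure
of the set of triples that are coordinatewise at least one of them.

\begin{prop}
\label{prop:blocks}
The region $\mathcal{M}$ is generated by the triples
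\[
\Bigl( H(X),\ \tfrac{1}{k} H(U,Y_1^k),\ \tfrac{1}{k} H(Y_1^k|U) \Bigr),
\qquad k \ge 1,\quad U = f(X_1^k).
\]
\end{prop}
\begin{IEEEproof}
Theorem~\ref{thm:main}, applied to the source $(X_1^k,Y_1^k)$, achieves each
triple. Conversely, take any code and put
$\epsilon_n = \Delta \log|\mathcal{W}| + (\log 2)/n$. By Fano's inequality,
$H(\bX|C,A')$ and $H(\bY|C,B')$ are at most $n\epsilon_n$. The entropy of a
word is at most its length, so
\begin{equation}
\label{eqn:fano}
H(C) \le n\Rreuse, \quad
H(\bX|C) \le n(\Robsolete + \epsilon_n), \quad
H(\bY|C) \le n(\Rupdate + \epsilon_n).
\end{equation}
Hence the triple with $k = n$ and $U = C$ exceeds $(\Rold,\Rnew,\Rupdate)$ by
at most $\epsilon_n$ in each coordinate. Along a scheme, $\epsilon_n \to 0$.
\end{IEEEproof}

\subsection{Channels in Place of Functions}

A single-letter description needs a random $U$. The two suffix lists stay as
they are, and only the choice of prefix changes. The proof is in the Appendix.

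\begin{thm}
\label{thm:general}
For every finite-valued $U$ with $U \leftrightarrow X \leftrightarrow Y$, there
is a scheme with
\[
(\Rreuse,\Robsolete,\Rupdate) = \bigl( I(U;X),\ H(X|U),\ H(Y|U) \bigr).
\]
The corresponding triples $(H(X),\, I(U;X) + H(Y|U),\, H(Y|U))$ generate
$\mathcal{M}$.
\end{thm}

In particular, time-sharing among letterwise schemes need not be optimal.

\begin{exmp}
Let $X$ be a fair bit, and obtain $Y$ and $U$ by flipping $X$ independently,
each with probability $1/4$. Put $r = 1 - h(1/4)$. The only optimal letterwise
points $(\Rreuse,\Rupdate)$ are $(0,1)$ and $(1,1-r)$. Time-sharing between
them at $\Rreuse = r$ gives $\Rupdate = 1 - r^2 > 0.964$.
Theorem~\ref{thm:general} gives $\Rreuse = r$, $\Rold = H(X)$, and
$\Rupdate = h(3/8) < 0.955$.
\end{exmp}

\section{Connections}
\label{sec:connections}

\subsection{Relation to Lossless Source Coding}

The two estimates behind Theorem~\ref{thm:main} are classical. Listing the
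likely sequences goes back to Shannon \cite{Shannon1948}. The threshold list
\eqref{eqn:list}, without conditioning, and the bound \eqref{eqn:count} are the
basic lemmas of the information-spectrum treatment of source coding
\cite[Sec.~1.3]{Han2003}. The two-level code with a shared first level is that
of \cite{VarshneyKG2008}. Our contribution is to show that these estimates are
all the theorem needs, once the errors are analyzed on $(\bU,\bX,\bY)$ and the
converse is applied to the pair $(U,Y)$.

\subsection{Relation to Source Coding with a Helper}

We do not claim the form of the region in Theorem~\ref{thm:general} as new.
The trade-off between $I(U;X)$ and $H(Y|U)$ is that of Wyner \cite{Wyner1975}
and of Ahlswede and K\"orner \cite{AhlswedeK1975}, with the prefix in the role
of the helper's message. The converse in the Appendix is the standard one for
their problem. Wang, Lim, and Gastpar \cite{WangLG2015} give regions of the
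same kind for caching networks with updates.

The extremal choice of codebook in the Appendix is a variant of the maximal
code method, which Ahlswede and K\"orner used for the helper problem. Scoring a
codeword by a conditional probability of success follows Wyner. Watanabe,
Kuzuoka, and Tan \cite{WatanabeKT2013} obtain non-asymptotic bounds in terms of
similar threshold events by channel simulation.

\subsection{Relation to the Information Bottleneck}

The same trade-off is known as the information bottleneck
\cite{TishbyPB1999}, and \eqref{eqn:opt} is a constrained form of its
deterministic version \cite{StrouseS2016}. That the deterministic version
describes optimal compression only after blocklength is taken into account was
pointed out in \cite{Marzen2024}. Section~\ref{sec:further} shows the same
effect in malleable coding.

\section{Discussions and Closing Remarks}
\label{sec:final}

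For letterwise schemes, the coding theorem for fixed reuse follows from
Chebyshev's inequality and two counts: a list of sequences of probability at
least $q^{-\ell}$ has at most $q^{\ell}$ entries, and a decoder reading $m$
symbols has at most $q^m$ outputs. The letterwise assumption is a real
restriction. Removing it changes the answer, but the suffixes are still
positions in the same lists.

\appendix[Proof of Theorem~\ref{thm:general}]

\emph{Achievability:}
Let $(U_i,X_i,Y_i)$ be independent copies of $(U,X,Y)$, and put
$K = q^{nI(U;X) + 2\gamma}$. Call $(\bu,\bx,\by)$ \emph{good} if
\[
\bx \in L_X(\bu), \qquad \by \in L_Y(\bu), \qquad p(\bx|\bu) \le K p(\bx).
\]
By \eqref{eqn:lln}, the triple $(\bU,\bX,\bY)$ is good with probability tending
to one. Define
\[
s(\bx,\bu) = \Pr[\, (\bu,\bx,\bY) \mbox{ is good} \mid \bX = \bx \,].
\]
The Markov relation shows that $\E\, s(\bX,\bU)$ is the probability that
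$(\bU,\bX,\bY)$ is good, so it tends to one.

For a set $\mathcal{C}$ of sequences $\bu$, let
$s_{\mathcal{C}}(\bx) = \max_{\bu \in \mathcal{C}} s(\bx,\bu)$, with
$s_{\emptyset} = 0$. Choose $\mathcal{C}$ to maximize
\[
\E\, s_{\mathcal{C}}(\bX) - \frac{|\mathcal{C}|}{nK} .
\]
Comparison with the empty set gives $|\mathcal{C}| \le nK$. Comparison with
$\mathcal{C} \cup \{\bu\}$ gives, for every $\bu$,
\[
\sum_{\bx} p(\bx) \bigl[ s(\bx,\bu) - s_{\mathcal{C}}(\bx) \bigr]^+
\le \frac{1}{nK},
\]
where $[t]^+ = \max(t,0)$. Each nonzero term has $s(\bx,\bu) > 0$ and hence
$p(\bx|\bu) \le Kp(\bx)$. The sum with $p(\bx|\bu)$ in place of $p(\bx)$ is
therefore at most $1/n$. Averaging over $\bu$,
\[
\E\, s_{\mathcal{C}}(\bX) \ge \E\, s(\bX,\bU) - 1/n \to 1 .
\]
In particular, $\mathcal{C}$ is nonempty for large $n$.

Let the prefix be the position in $\mathcal{C}$ of a sequence $\bu$ that
attains $s_{\mathcal{C}}(\bX)$, written with $\lceil \log(nK) \rceil$ symbols.
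Let the suffixes be the positions of $\bX$ in $L_X(\bu)$ and of $\bY$ in
$L_Y(\bu)$. Both versions are decoded correctly with probability at least
$\E\, s_{\mathcal{C}}(\bX)$, and the rates tend to the stated values.

\emph{Converse:}
Take any code. Let $T$ be uniform on $\{1,\ldots,n\}$ and independent of the
source, and put $U = (T, C, X_1^{T-1})$. The pair $(X_T,Y_T)$ has the law of
$(X,Y)$, and we identify the two. Since $C$ is a function of $\bX$ and the
source is memoryless, $U \leftrightarrow X \leftrightarrow Y$. By the chain
rule,
\begin{align*}
H(\bX|C) &= \sum_{i=1}^n H(X_i | C, X_1^{i-1}) = nH(X|U), \\
H(\bY|C) &\ge \sum_{i=1}^n H(Y_i | C, X_1^{i-1}, Y_1^{i-1})
          = \sum_{i=1}^n H(Y_i | C, X_1^{i-1}) = nH(Y|U).
\end{align*}
The middle equality in the second line holds because $Y_1^{i-1}$ is independent
of $(\bX,Y_i)$, and hence of $(C,Y_i)$, given $X_1^{i-1}$. The first line also
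gives $H(C) = nH(X) - H(\bX|C) = nI(U;X)$. Now \eqref{eqn:fano} reads
\[
I(U;X) \le \Rreuse, \qquad
H(X|U) \le \Robsolete + \epsilon_n, \qquad
H(Y|U) \le \Rupdate + \epsilon_n .
\]
So the triple of this $U$ exceeds $(\Rold,\Rnew,\Rupdate)$ by at most
$\epsilon_n$ in each coordinate, and $\epsilon_n \to 0$ along a scheme.
\hfill\IEEEQED

\end{document}
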